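# Validating a selected linear sub-model: the optimal trade-off between additional covariates and multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sub-model of a linear regression is validated when an upper confidence bound for its approximation error falls below a tolerance. Such a bound loses its level if the sub-model was chosen from the data. We show that the level can be restored by enlarging the model instead of the critical value, and we determine the rate of exchange.

Consider normal errors and any full-rank design with $p\le n/2$ covariates. Let $k\le p/2$ of them be chosen in any way, and add the $s\le k$ covariates that reduce the residual sum of squares most. Up to a remainder of order $\sigma^2\{\sqrt p+k\log(p/k)\}$, the enlarged model obeys the bound computed from the original one, with multiplicity $\binom p{k-s}/\binom k{k-s}$ in place of $\binom pk$. For $s=k$ no multiplicity is left. The uncorrected relative error bound of Min, Holzmann and Czado is asymptotically valid for the doubled model after any search, provided that $k(\log p)^{3/2}=o(\|X\beta\|/\sigma)$.

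If $p/k$ exceeds a fixed power of $2k/(k-s)$, no procedure with $k+s<2k$ covariates improves the order of this trade-off over all designs. The lower bound uses a design built from an error-correcting code. For large $p/k$ we also find the optimal trade-off for designs with bounded sparse condition number, where far fewer covariates can suffice.

*Key words:* Aggregation, linear regression, minimax lower bound, model selection, model validation, post-selection inference

## 1. Introduction

When many covariates have small but nonzero effects, one wants a small model together with evidence that little has been lost. Information criteria do not supply such evidence. Dette and Munk (1998) therefore proposed to validate a regression model by rejecting the hypothesis that its error is large. Min, Holzmann and Czado (2010) developed this idea into a method of variable selection.

To describe it, consider the homoscedastic linear model
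$$Y=\mu+\epsilon,\qquad \mu=X\beta,\tag{1}$$
where $X\in\mathbb R^{n\times p}$ is a fixed matrix of rank $p<n$ and the errors have variance $\sigma^2$. A model is a set $M\subset\{1,\dots,p\}$. Let $P_M$ project onto the span of the corresponding columns, and let $P$ project onto the span of all columns. Put
$$\delta(M)=\|\mu-P_M\mu\|^2,\qquad L(M)=\|\mu-P_MY\|^2,\qquad r(M)=\|PY-P_MY\|^2 .$$
Here $\delta(M)$ is the approximation error and $L(M)\ge\delta(M)$ is the error of the fitted model. The statistic $r(M)$ is the increase of the residual sum of squares over the full model. In the notation of Min et al. (2010), $\delta=nd_n$ and $r=nR_n$.

Let $\nu=n-p$ and $\hat\sigma^2=\|Y-PY\|^2/\nu$, and let $u_\gamma$ be the standard normal $\gamma$-quantile. Their upper confidence bound for the relative error $\sqrt{\delta(M)}/\|\mu\|$ is
$$\hat D_\alpha(M)=\frac{\{r(M)+\hat\sigma^2u_{1-\alpha}^2\}^{1/2}+\hat\sigma u_{1-\alpha}}{\|PY\|}.\tag{2}$$
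Covariates are discarded as long as $\hat D_\alpha(M)$ stays below a threshold $t$.

The bound (2) is derived for a fixed model and applied to a selected one. Suppose, for instance, that $p$ orthogonal covariates have equal effects just above the tolerance. The first backward step then carries out $p$ nearly independent tests, and any rejection is an error.

The familiar remedies for selection enlarge the critical value (Berk et al., 2013; Zrnic and Fithian, 2024), condition on the selection event (Lee et al., 2016), or withhold information from the search (Rasines and Young, 2023). A Bonferroni correction over the models of size $k$ multiplies the critical value by a factor of order $\sqrt{k\log(p/k)}$.

Model validation offers a further option, because the reported model may be enlarged. For $s\ge0$, let $M^{+s}$ minimize $r$ among the supersets of $M$ with $\min(|M|+s,p)$ elements. We call it the *$s$-extension* of $M$. We ask how much multiplicity can be removed by $s$ additional covariates.

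Roughly, each additional covariate cancels the cost of having selected one covariate. The logarithm of the multiplicity drops from order $k\log(p/k)$ to order $(k-s)\log(p/k)$, whatever the design and the search (Theorem 1). It vanishes when the model is doubled (Theorems 1 and 2). If $p/k$ is large enough, this linear law is optimal among all procedures in the worst case over designs (Theorem 3). In that case $2k$ is an exact threshold: a budget of $2k-1$ covariates already costs a factor of order $\sqrt{\log(p/k)}$ in the leading term. Well-conditioned designs obey a different law (Theorem 4).

The closest earlier work concerns the aggregation of estimators. Choosing one element of a dictionary is suboptimal (Juditsky et al., 2008). The star algorithm of Audibert (2007) attains the optimal excess risk by combining the empirically best element with one other; see also Lecué and Mendelson (2009) and Gaïffas and Lecué (2011). The geometric idea of our Lemma 1 comes from that algorithm. Those results are risk bounds for a prescribed estimator. The new points here are confidence bounds that hold after an unspecified search, the treatment of all sizes between $k$ and $2k$, and the matching lower bounds.

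Related questions include testing exact sparsity (Carpentier and Verzelen, 2019) and tolerant testing of a normal mean (Kania et al., 2025). Estimators of loss and risk are studied by Bellec and Zhang (2021) under differentiability, and by Oliveira et al. (2021) at an inflated noise level.

Section 2 gives the confidence bounds, Section 3 establishes their optimality, and Section 4 illustrates the results. Section 5 concludes. Assumptions and proofs are collected in the appendix.

## 2. Confidence bounds after arbitrary selection

### 2.1. Bounds for a given model size

Let $t_\nu(\cdot)$ and $F_{d,\nu}(\cdot)$ be the quantile functions of the $t$- and $F$-distributions. Fix $1\le k\le p/2$ and $\eta\in(0,1/2)$, and put
$$T(M)=r(M)-p\hat\sigma^2F_{p,\nu}(\eta),\qquad K=2k\,F_{2k,\nu}\Big(1-\eta\big/\tbinom p{2k}\Big).$$
For $z\ge0$ and $\lambda\ge1$ define
$$U(M;z,\lambda)=T(M)+2\hat\sigma z\sqrt{T(M)_+}+\hat\sigma^2\big(4z^2+8z\sqrt K+13\lambda K\big).\tag{3}$$
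The first two terms form the usual bound for a fixed model with critical value $z$. The last term does not grow with the signal.

We also use a cheaper extension. Let $M^{\circ s}$ be obtained from $M$ by adding the $s$ columns $x_i$, $i\notin M$, with the largest $|x_i'(Y-P_MY)|$. Let $\phi_-$ and $\phi_+$ be the smallest and largest eigenvalues of the matrices $X_S'X_S$ with $|S|\le2k$. The ratio $\kappa(X)=\phi_+/\phi_-$ is the sparse condition number.

**Theorem 1.** *Suppose that the errors are normal (Assumption 1). Let $\alpha\in(0,1/2)$ and $0\le s\le k$, and put*
$$J_s=\binom p{k-s}\Big/\binom k{k-s}\le\Big(\frac{ep}k\Big)^{k-s}.$$

*(i) For every $X$, $\beta$ and $\sigma$, with probability at least $1-\alpha-2\eta$,*
$$L(M^{+s})\le U\big(M;\,t_\nu(1-\alpha/J_s),\,1\big)\quad\text{for all } M \text{ with } |M|=k .$$

*(ii) If $s\ge1$, then with probability at least $1-\alpha-2\eta$,*
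$$L(M^{\circ s})\le U\big(M;\,t_\nu(1-\alpha),\,\kappa(X)k/s\big)\quad\text{for all } M \text{ with } |M|=k .$$

Both statements are simultaneous in $M$. Thus $M$ may come from backward elimination, the Lasso, or informal inspection of the data. Note that $J_0=\binom pk$ and $J_k=1$.

**Remark 1.** The mechanism is as follows. Selection can make $r(M)$ much too small only if the fit of $M$ is far from the fit of a fixed competitor that is at least as good. In that case the union of the two models fits much better than $M$, and this gain covers the selection bias. With $s$ additional covariates one can reach every competitor that shares $k-s$ covariates with $M$. A set of at most $J_s$ competitors then serves all models at once.

### 2.2. Bounds when the size is selected as well

The next result concerns the statistic (2) without any modification. It allows a data-driven model size and non-normal errors.

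**Theorem 2.** *Suppose that $n-p\to\infty$ and that the errors are normal, or sub-Gaussian with maximal leverage tending to zero (Assumption 2). Fix $\alpha\in(0,1/2)$ and $t\in(0,1)$. Let $1\le\bar k\le p$ satisfy*
$$\bar k\log(ep/\bar k)\sqrt{\log(2\bar k)}=o(\|\mu\|/\sigma).$$
*Then*
$$\limsup_{n\to\infty}\Pr\Big(\text{for some } M \text{ with } |M|\le\bar k:\ \hat D_\alpha(M)\le t\ \text{ and }\ L(M^{+|M|})>t^2\|\mu\|^2\Big)\le\alpha .$$

One may therefore search freely for a model with $\hat D_\alpha(M)\le t$ and report its doubled version. No condition on the collinearity of the covariates is needed.

## 3. Model validation and model selection

We now compare all procedures under Assumption 1. Fix $\alpha\in(0,1/4)$ and $\Delta\ge0$. A *rule* is a possibly randomized function of $Y$ that returns either a model $\hat M$ with $|\hat M|\le k+s$ or the symbol $*$. The symbol means that no reduction is validated. A rule has *margin* $\rho$ if

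- (V) $\Pr_\beta\{\hat M\ne*,\ \delta(\hat M)>\Delta+\rho\}\le\alpha$ for all $\beta$, and
- (P) $\Pr_\beta\{\hat M=*\}\le\alpha$ for all $\beta$ with $\min_{|M|=k}\delta(M)\le\Delta$.

Condition (V) is validity at the tolerance $\Delta+\rho$. Condition (P) requires success whenever $k$ covariates attain the error $\Delta$. Let $\rho(X)$ be the infimum of the margins of all rules. Rules may use $\sigma$, although those attaining our upper bounds do not.

Write
$$\Lambda=k\log(p/k),\qquad \rho_0=\sigma\sqrt\Delta+\sigma^2(\sqrt p+\Lambda).$$
Below, $C_0$ is a sufficiently large absolute constant, and $c,C>0$ depend only on $\alpha$.

### 3.1. Arbitrary designs

**Theorem 3.** *Let Assumption 1 hold, and let $n\ge2p$, $p\ge C_0k$ and $0\le s\le3k$.*

*(i) For every design,*
$$\rho(X)\le C\Big\{\rho_0+\sigma\sqrt{\Delta\,(k-s)_+\log(p/k)}\Big\}.$$

*(ii) If $s\ge k$, or if $s<k$ and $p/k\ge\{2k/(k-s)\}^{C_0}$, then*
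$$\sup_X\rho(X)\ge c\Big\{\rho_0+\sigma\sqrt{\Delta\,(k-s)_+\log(p/k)}\Big\}.$$

*(iii) If $s\ge k$, $p\to\infty$ and $\sigma(\sqrt p+\Lambda)=o(\sqrt\Delta)$, then $\sup_X\rho(X)\sim4u_{1-\alpha}\sigma\sqrt\Delta$.*

The limit in (iii) is the margin needed to test one prespecified model with both error probabilities equal to $\alpha$. With $2k$ covariates, selection is therefore free to first order, including the constant.

The growth condition in (ii) holds for all $s<k$ if $p\ge(2k)^{C_0+1}$. For $s\le(1-\varepsilon)k$ it only requires $p/k$ to exceed a constant depending on $\varepsilon$. In this range the order of the margin is the same as with no additional covariate.

**Remark 2.** Some growth condition is necessary in (ii). The proof of Theorem 1 uses $J_s$ only to bound the size of a family of $k$-sets with pairwise intersections smaller than $k-s$. If $k-s\le k^2/(2p)$, the bound of Johnson (1962) allows $J_s$ to be replaced by $2p/k$.

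**Remark 3.** The result also concerns estimation. If $M$ minimizes $r$ among the models of size $k$, Lemma 1 gives
$$L(M^{+k})\le\min_{|A|=k}\delta(A)+O_P(\sigma^2\Lambda)$$
for every design, as expected from the star algorithm. Now let $s<k$ and assume the growth condition in (ii). The proof of (ii) provides a design on which every estimator with at most $k+s$ nonzero coefficients has the following defect. For some $\beta$ with $\min_{|A|=k}\delta(A)\le\Delta$, its squared error exceeds $\Delta+c\sigma\sqrt{\Delta(k-s)\log(p/k)}$ with probability at least $1/2$.

### 3.2. Well-conditioned designs

The designs used for Theorem 3(ii) are highly collinear. Without such collinearity the trade-off has a different form. We read $k/0$ as $\infty$.

**Theorem 4.** *Let Assumption 1 hold, and let $n\ge2p$, $p\ge C_0k$, $0\le s\le3k$ and $\kappa_0\ge4$. Then*
$$c\Big\{\rho_0+\min\Big(\sigma\sqrt{\Delta\Lambda},\ \sigma^2\Lambda\frac ks\Big)\Big\}\le\sup_{\kappa(X)\le\kappa_0}\rho(X)\le C\Big\{\rho_0+\min\Big(\sigma\sqrt{\Delta\Lambda},\ \kappa_0\sigma^2\Lambda\frac ks\Big)\Big\}.$$

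## 4. Illustrating examples

Table 1 shows the multiplicity in Theorem 1(i) and the corresponding critical value for large $\nu$.

Table 1: Multiplicities and critical values for $p=100$, $k=5$ and $\alpha=0.05$.

| $s$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $J_s$ | 75,287,520 | 784,245 | 16,170 | 495 | 20 | 1 |
| $u_{1-\alpha/J_s}$ | 6.1 | 5.3 | 4.5 | 3.7 | 2.8 | 1.6 |

Next take $\sigma=1$ and $\Delta\asymp n$, which corresponds to a fixed relative error when $\|\mu\|^2\asymp n$. Suppose that $n\ge2p$, $p/k\to\infty$ and $\Lambda=o(\sqrt n)$. A prespecified model needs a margin of order $\sqrt n$. Selecting $k$ covariates raises the optimal worst-case margin to order $\sqrt{n\Lambda}$.

For designs with bounded $\kappa(X)$, the order $\sqrt n$ is recovered exactly when $s$ is at least of order $k\Lambda/\sqrt n$. In particular, one additional covariate suffices if $k\Lambda=O(\sqrt n)$. For arbitrary designs with $p\ge(2k)^{C_0+1}$, the order $\sqrt n$ is recovered exactly when $s\ge k$.

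## 5. Conclusions and discussion

In model validation the cost of selection can be paid in covariates. Doubling the selected model removes the multiplicity from the leading term for every design. If $p/k$ is large enough, no smaller enlargement does so.

Several limitations remain. The constants in the last term of (3) are conservative, and this term is negligible only when $\sqrt\Delta/\sigma$ is large compared with $\Lambda$. Computing $M^{+s}$ requires a subset search. The extension $M^{\circ s}$ avoids this search, but its guarantee involves $\kappa(X)$. Finally, Theorem 4 is sharp only for bounded $\kappa_0$. We have not determined the optimal margin for the condition numbers between the regimes of Theorems 3 and 4.

## Appendix A. Assumptions and proofs

**Assumption 1.** The errors are independent $N(0,\sigma^2)$.

**Assumption 2.** The quantities $p$, $X$, $\beta$ and $\sigma$ may depend on $n$, and $n-p\to\infty$. The variables $\epsilon_i/\sigma$ are i.i.d. from a fixed sub-Gaussian law with mean 0 and variance 1. Either this law is normal or $\max_iP_{ii}\to0$.

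By scaling we take $\sigma=1$. Put $Z=PY$, $\xi=P\epsilon$, $f_M=P_M\mu$ and $\hat f_M=P_MZ$. Then $Z=\mu+\xi$ and $r(M)=\|Z-\hat f_M\|^2$.

### A.1. Confidence bounds

The first lemma is deterministic.

**Lemma 1.** *Let $M\subset M'$ and $B$ be models, and let $\lambda\ge1$ satisfy*
$$r(M)-r(M\cup B)\le\lambda\{r(M)-r(M')\}.\tag{A.1}$$
*Let $K_*\ge\max(\|P_{M'}\xi\|^2,\|P_{M\cup B}\xi\|^2)$, and put $\tau=r(M)-\|\xi\|^2-2\langle\xi,\mu-f_B\rangle$.*

*(a) If $\delta(B)\le\delta(M)$, then $L(M')\le\tau+13\lambda K_*$ and $L(M)\le\tau+4\sqrt{K_*L(M)}$.*

*(b) If $\delta(B)\le\delta(M)$ and $\lambda=1$, then $L(M')\le2\tau-\delta(B)+33K_*$.*

*(c) If $\lambda=1$, then $L(M')\le\tau+9K_*+2\sqrt{K_*(\delta(B)-\tau)_+}$.*

*Proof.* Put
$$v=\hat f_M-f_B,\qquad \Gamma=r(M)-r(M')=\|\hat f_{M'}-\hat f_M\|^2,\qquad G=\delta(B)-\tau .$$
For every $f$,
$$\|\mu-f\|^2=\|Z-f\|^2-\|\xi\|^2-2\langle\xi,\mu-f_B\rangle+2\langle\xi,f-f_B\rangle .$$
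Taking $f=\hat f_M$ and $f=\hat f_{M'}$ gives
$$L(M)=\tau+2\langle\xi,v\rangle\le\tau+2\sqrt{K_*}\|v\|,\tag{A.2}$$
$$L(M')\le\tau-\Gamma+2\sqrt{K_*\Gamma}+2\sqrt{K_*}\|v\|.\tag{A.3}$$
Taking $f=f_B$ gives $G=\|Z-f_B\|^2-r(M)=\|v\|^2+2\langle Z-\hat f_M,v\rangle$.

The vector $v$ lies in the span of $M\cup B$. The projection of $Z-\hat f_M$ onto that span has squared norm $r(M)-r(M\cup B)\le\lambda\Gamma$. Hence
$$\|v\|^2-2\sqrt{\lambda\Gamma}\,\|v\|\le G.\tag{A.4}$$
It follows that $\|v\|\le2\sqrt{\lambda\Gamma}+\sqrt{G_+}$. Now (c) follows from (A.3) and $-\Gamma+6\sqrt{K_*\Gamma}\le9K_*$.

Suppose that $\delta(B)\le\delta(M)$. Then $\delta(B)\le L(M)$, so (A.2) gives $G\le2\sqrt{K_*}\|v\|$. By (A.4), $\|v\|\le2\sqrt{\lambda\Gamma}+2\sqrt{K_*}$. Therefore (A.3) yields
$$L(M')\le\tau-\Gamma+6\sqrt{\lambda K_*\Gamma}+4K_*\le\tau+13\lambda K_* .$$
The second claim in (a) follows from (A.2) and $\|v\|\le\sqrt{L(M)}+\sqrt{\delta(B)}\le2\sqrt{L(M)}$. For $\lambda=1$ the same estimates give
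$$L(M')+G\le\tau-\Gamma+10\sqrt{K_*\Gamma}+8K_*\le\tau+33K_*,$$
which is (b). □

*Proof of Theorem 1.* (i) Put $j=k-s$. List the $k$-sets in order of increasing $\delta$. Keep the first, and keep a later one if it meets every previously kept set in fewer than $j$ elements. The resulting family $\mathcal B$ is non-random. No $j$-set lies in two of its members, so $|\mathcal B|\le J_s$.

Every $k$-set $M$ has a partner $B\in\mathcal B$ with $\delta(B)\le\delta(M)$ and $|B\setminus M|\le s$. In particular $r(M^{+s})\le r(M\cup B)$, so (A.1) holds for $M'=M^{+s}$ with $\lambda=1$.

Let $z=t_\nu(1-\alpha/J_s)$. Since $\hat\sigma$ is independent of $\xi$, a union bound shows that with probability at least $1-\alpha-2\eta$,
$$\|\xi\|^2\ge p\hat\sigma^2F_{p,\nu}(\eta),\qquad \max_{|S|\le2k}\|P_S\xi\|^2\le\hat\sigma^2K,$$
$$-\langle\xi,\mu-f_B\rangle\le\hat\sigma z\sqrt{\delta(B)}\quad\text{for all }B\in\mathcal B .$$
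On this event apply Lemma 1(a) with $K_*=\hat\sigma^2K$. We have $\tau\le T(M)+2\hat\sigma z\sqrt{L(M)}$. The second inequality of (a) then gives
$$\sqrt{L(M)}\le\sqrt{T(M)_+}+\hat\sigma(2z+4\sqrt K).$$
Substituting this into the bound for $\tau$ and using the first inequality of (a) proves (i).

(ii) Let $\mathcal B$ consist of one minimizer $B$ of $\delta$ among the $k$-sets. Put $e=Z-\hat f_M$ and $S=M^{\circ s}\setminus M$. Since $X_M'e=0$,
$$r(M)-r(M\cup B)=\|P_{M\cup B}e\|^2\le\frac{\|X_{B\setminus M}'e\|^2}{\phi_-}\le\frac ks\,\frac{\|X_S'e\|^2}{\phi_-}\le\frac{\kappa(X)k}{s}\,\|P_{M\cup S}e\|^2 .$$
This comparison is familiar from the analysis of greedy selection (Das and Kempe, 2011). It is (A.1) with $M'=M^{\circ s}$ and $\lambda=\kappa(X)k/s$. The rest follows as in (i). □

*Proof of Theorem 2.* Write
$$\Delta=t^2\|\mu\|^2,\qquad z=u_{1-\alpha},\qquad \bar K=\bar k\log(ep/\bar k),\qquad b=\sqrt{\log(2\bar k)} .$$
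By assumption $\omega=\sqrt\Delta/(\bar Kb)\to\infty$. Put $\ell=\omega^{1/3}b$ and $\varepsilon=\omega^{-2/3}/b$. Then $\ell\to\infty$, $\ell=o(\sqrt\Delta)$, $\varepsilon\ell\to0$ and $\bar K/\varepsilon=o(\sqrt\Delta)$.

Let $B_k$ minimize $\delta$ among the $k$-sets, and put $\delta_k=\delta(B_k)$ and $h_k=\mu-f_{B_k}-t^2\mu$. Then
$$\|h_k\|^2=(1-2t^2)\delta_k+t^2\Delta,\qquad 0<\|h_k\|\le\sqrt{\delta_k}+\sqrt\Delta .$$
Sub-Gaussian union bounds, using a net of the unit sphere of each subspace, give
$$K_*:=\max_{|S|\le2\bar k}\|P_S\xi\|^2=O_P(\bar K),\qquad \zeta:=\max_{k\le\bar k}\frac{|\langle\xi,h_k\rangle|}{\|h_k\|}=O_P(b).$$
Moreover $\hat\sigma\to1$ in probability, and $\|Z\|\ge\|\mu\|-O_P(1)$.

Let $M$ satisfy $\hat D_\alpha(M)\le t$. Then $r(M)\le t^2\|Z\|^2-2\hat\sigma zt\|Z\|$. For $k\le|M|$, Lemma 1 applies with $B=B_k$, $M'=M^{+|M|}$ and $\lambda=1$. Expanding $\|Z\|^2$ shows that
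$$\tau\le\bar\tau_k:=\Delta-2\langle\xi,h_k\rangle-2\hat\sigma zt\min(\|Z\|,\|\mu\|).\tag{A.5}$$

First suppose that $k=|M|$ satisfies $\sqrt{\delta_k}>\sqrt\Delta+\ell$. Lemma 1(b) and (A.5) give
$$L(M')\le\Delta-(\ell-4\zeta)(\sqrt{\delta_k}+\sqrt\Delta)+33K_* .$$
With probability tending to one, this is at most $\Delta$ for all such $M$.

Otherwise $|M|\ge k_0$, where $k_0$ is the smallest $k$ with $\sqrt{\delta_k}\le\sqrt\Delta+\ell$. This index is non-random. For large $n$ we have $\varepsilon\le1$, and Lemma 1(c) with $B=B_{k_0}$ gives
$$L(M')\le\tau+\varepsilon(\delta_{k_0}-\tau)_++10K_*/\varepsilon .$$
The right side is nondecreasing in $\tau$, so we may replace $\tau$ by $\bar\tau_{k_0}$. The resulting bound does not depend on $M$.

Now $\|h_{k_0}\|^2\le\Delta(1+o(1))$ and $(\delta_{k_0}-\bar\tau_{k_0})_+=O_P(\ell\sqrt\Delta)$. Hence, uniformly in such $M$,
$$L(M')\le\Delta-2\langle\xi,h_{k_0}\rangle-2z\sqrt\Delta+o_P(\sqrt\Delta).$$
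Finally, $\langle\xi,h_{k_0}\rangle/\|h_{k_0}\|$ is asymptotically standard normal. For non-normal errors this follows from Lindeberg's theorem, because every $h$ in the column space of $X$ satisfies $h_i^2\le P_{ii}\|h\|^2$. The last bound therefore exceeds $\Delta$ with probability at most $\alpha+o(1)$. □

### A.2. Upper bounds for the margin

It suffices to treat $s\le k$, since a rule may use fewer covariates than allowed. Let $M$ minimize $r$ among the $k$-sets. Use either bound $U$ of Theorem 1, with $(\alpha/2,\alpha/4)$ in place of $(\alpha,\eta)$. Return the corresponding extension of $M$ if $U\le\Delta+\rho$, and return $*$ otherwise. Since $\delta\le L$, this rule satisfies (V).

We have $\nu\ge p$ and $\Pr(\chi^2_\nu\le\varepsilon\nu)\le(e\varepsilon)^{\nu/2}$ for $\varepsilon<1$. Together with the usual upper tail bound for $\chi^2$ variables, this gives
$$dF_{d,\nu}(1-e^{-x})\le C(d+x)\qquad\text{whenever } e^{-x}\ge2^{-p}\alpha/4 .$$
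Thus $K\le C\Lambda$, and the critical value in Theorem 1(i) satisfies $z^2\le C(1+\log J_s)\le C\Lambda$. Also $\hat\sigma^2=1+O_P(p^{-1/2})$ and $F_{p,\nu}(\eta)=1+O(p^{-1/2})$.

Suppose that $|A|=k$ and $\delta(A)\le\Delta$. Then $r(M)\le\|Z-f_A\|^2$, so
$$T(M)\le\Delta+2\langle\xi,\mu-f_A\rangle+O_P(\sqrt p),\tag{A.6}$$
uniformly in $X$ and $\beta$. Inserting this into (3) shows that, with probability at least $1-\alpha$,
$$U\le\Delta+C\{(1+z)\sqrt\Delta+\sqrt p+\lambda\Lambda\}.$$
So (P) holds with this value of $\rho$. Theorem 1(i) now gives Theorem 3(i). Theorem 1(i) with $s=0$, together with Theorem 1(ii), gives the upper bound in Theorem 4.

For Theorem 3(iii), take $s=k$ and use the levels $(\alpha-2\eta,\eta)$ with $\eta$ small and fixed. By (A.6),
$$U\le\Delta+2\langle\xi,\mu-f_A\rangle+2u_{1-\alpha+2\eta}\sqrt\Delta+o_P(\sqrt\Delta).$$
Hence the margin $4u_{1-\alpha+3\eta}\sqrt\Delta$ is eventually attained. Letting $\eta\to0$ gives the upper half of (iii). □

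### A.3. Lower bounds for well-conditioned designs

We use a standard change of measure.

**Lemma 2.** *Let $(\beta_x)_{x\in\mathcal C}$ be a finite family with $\|X(\beta_x-\beta_0)\|^2\le E$ for some $\beta_0$. Suppose that under each $\beta_x$ some $k$-set has error at most $\Delta$. Suppose also that each model of size at most $k+s$ has error at most $\Delta+\rho$ for at most a fraction $\pi$ of the $x$. If $e^E\pi\le1/4$, then no rule has margin $\rho$.*

*Proof.* Let $\mathcal E_x$ be the event that the rule returns a model whose error under $\beta_x$ is at most $\Delta+\rho$. Conditions (V) and (P) imply $\Pr_{\beta_x}(\mathcal E_x)\ge1-2\alpha>1/2$. The Cauchy–Schwarz inequality gives $\Pr_{\beta_x}(\mathcal E_x)\le\{e^E\Pr_{\beta_0}(\mathcal E_x)\}^{1/2}$. The average of the right side over $x$ is at most $(e^E\pi)^{1/2}\le1/2$, a contradiction. □

*Proof of the lower bound in Theorem 4.* Put $Q=\lfloor p/(2k)\rfloor$, $p_1=kQ$ and $p_2=p-p_1$. Take $X'X$ block diagonal with blocks
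$$I_{p_1}+\mathbf 1\mathbf 1'/k\qquad\text{and}\qquad I_{p_2}-(1-\varepsilon)\mathbf 1\mathbf 1'/p_2 .$$
The sparse eigenvalues lie in $[3/4,3]$, so $\kappa(X)\le4$.

Take $\beta=(\theta,\,w(\varepsilon p_2)^{-1/2}\mathbf 1)$. The second block contributes $w^2$ to $\|\mu\|^2$, and any $4k$ of its columns explain at most $\varepsilon w^2$. Let $M$ have at most $4k$ elements, and let $M_1$ be its part in the first block. Then
$$(1-\varepsilon)w^2+\delta_1(M_1)\le\delta(M)\le w^2+\delta_1(M_1),$$
where a direct minimization gives
$$\delta_1(M_1)=\sum_{i\notin M_1}\theta_i^2+\frac{\big(\sum_{i\notin M_1}\theta_i\big)^2}{k+|M_1|}.$$
Since $\varepsilon$ can be arbitrarily small, we omit the term $\varepsilon w^2$. We prove three lower bounds, whose maximum has the required order.

*Step 1.* Take $\theta=0$, and compare $w=\sqrt\Delta$ with $w=\sqrt\Delta+d$, where $0<d<2u_{1-\alpha}$. A rule with margin less than $2d\sqrt\Delta$ would distinguish them with both error probabilities at most $\alpha$. This contradicts the Neyman–Pearson lemma. The supremum of the margins is therefore at least $4u_{1-\alpha}\sqrt\Delta$. This also completes the proof of Theorem 3(iii).

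*Step 2.* This is the classical mixture argument (Ingster and Suslina, 2003). Take $w=\sqrt\Delta$. Compare $\theta=0$ with the vector made of $\lfloor p_1/2\rfloor$ pairs $\pm(h,-h)$, with independent uniform signs and $h^4=1/(2p_1)$.

The $\chi^2$-divergence of the mixture is $\cosh(2h^2)^{\lfloor p_1/2\rfloor}-1\le e^{1/2}-1$. The total variation distance is therefore less than $1/2$. Under the mixture, every model of size at most $4k$ has error at least $\Delta+(p_1-1-4k)h^2\ge\Delta+c\sqrt p$. A smaller margin would force a total variation distance of at least $1-2\alpha>1/2$.

*Step 3.* Split the first block into $k$ groups of size $Q$. Let $A$ range over the sets with one element in each group. Put
$$\theta_A=\frac aQ\mathbf 1+\gamma\mathbf 1_A,\qquad \gamma^2=\tfrac14\log Q,\qquad a=\min\Big(\sqrt{\Delta/k},\ \frac{\gamma k}{10s}\Big),$$
$$\psi(m)=\frac{kQ-m}{Q^2}+\frac{(k-m/Q)^2}{k+m}.$$
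For $Q\ge8$ we have $\psi(k)\le k$ and $|\psi'|\le1/2$ on $[k,4k]$. Under $\theta_A$ we have $\delta_1(A)=a^2\psi(k)\le\Delta$. Choose $w^2=\Delta-a^2\psi(k)$.

Given a model, enlarge $M_1$ within the first block to size $m=k+s$. This can only decrease $\delta_1$. If $l=|A\setminus M_1|\ge k/2$, then
$$\delta_1(M_1)\ge a^2\psi(m)+l\gamma^2+\frac{2a\gamma l(k-m/Q)}{k+m}\ge a^2\psi(k)-\frac{a^2s}2+\frac{k\gamma^2}2+\frac{a\gamma k}{10}.$$
By the choice of $a$, the error of the model then exceeds $\Delta$ by at least
$$\frac{k\gamma^2}2+\frac{a\gamma k}{20}\ge c\Big\{\Lambda+\min\Big(\sqrt{\Delta\Lambda},\ \Lambda\frac ks\Big)\Big\}.$$

For uniform $A$, the count $|A\cap M_1|$ is a sum of independent indicators with mean at most $4k/Q$. By Chernoff's bound it exceeds $k/2$ with probability at most $\pi=(8e/Q)^{k/2}$. With $\theta_0=(a+\gamma)\mathbf 1/Q$ and the same $w$, we may take $E=k\gamma^2$ in Lemma 2. Then $e^E\pi=(64e^2/Q)^{k/4}\le1/4$ if $C_0$ is large, and the lemma applies. □

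### A.4. The lower bound for arbitrary designs

Theorem 4 already supplies the term $\rho_0$ in Theorem 3(ii). It remains to treat $j=k-s\ge1$ and $\Delta>0$. Put
$$\varepsilon_0=10^{-4},\qquad d=\lfloor\log_2(p/k)\rfloor,\qquad N=\lfloor\varepsilon_0jd/2\rfloor .$$
For large $C_0$, the growth condition implies $N\ge420$, $N\asymp j\log(p/k)$ and $\log(ek/j)\le\varepsilon_0d/2$.

The construction has two layers. The first is an expander code (Sipser and Spielman, 1996). The second distributes its symbols over $k$ positions, as in Alon et al. (1992). Representing local assignments by indicator covariates is a device from hardness proofs for subset selection (see Foster et al., 2015).

**Lemma 3.** *There exist an integer matrix $H$ with $N$ columns, an integer vector $h$, and sets $S_1,\dots,S_k\subset\{1,\dots,N\}$ of size at most $d$ with the following properties.*

*(a) For each nonempty set $I$ of at most $\varepsilon_0N$ columns, some row of $H$ has exactly one nonzero entry in $I$, and this entry equals 1.*

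*(b) The set $\mathcal C=\{x\in\{0,1\}^N:Hx=h\}$ has at least $2^{N/2}$ elements.*

*(c) Any $j$ of the sets $S_i$ cover all but at most $\varepsilon_0N$ coordinates.*

*Proof.* Take $R=\lfloor N/20\rfloor\ge N/21$ rows. Each column makes eight independent uniform draws of a row, and $H$ records the counts.

If (a) fails for a set of $u$ columns, its $8u$ draws fall in at most $4u$ rows. This has probability at most $\binom R{4u}(4u/R)^{8u}\le(4eu/R)^{4u}$. The probability that (a) fails is therefore at most
$$\sum_{1\le u\le\varepsilon_0N}\big\{84^4e^5(u/N)^3\big\}^u\le\sum_{u\ge1}100^{-u}<1 .$$

For binary $x$, the vector $Hx$ has nonnegative integer entries with sum at most $8N$. It takes at most $\binom{8N+R}R\le(169e)^{N/20}\le2^{N/2}$ values. A most frequent value $h$ gives (b).

Let each $S_i$ consist of $d$ independent uniform draws. The probability that (c) fails is at most $\binom kj2^Ne^{-\varepsilon_0jd}$. This is less than one, since $\binom kj\le e^{\varepsilon_0jd/2}$ and $N\le\varepsilon_0jd/2$. □

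*Proof of Theorem 3(ii).*

*Step 1: the constraints.* Introduce a covariate $(i,y)$ for each $i\le k$ and $y\in\{0,1\}^{S_i}$. The covariates with first index $i$ form group $i$. This uses at most $k2^d\le p$ covariates.

Let $\mathcal U$ be the subspace of those $b\in\mathbb R^p$ that vanish on the unused covariates and for which some $(z,x)\in\mathbb R^{1+N}$ satisfies
$$\sum_yb_{i,y}=z,\qquad \sum_yb_{i,y}\,y_l=x_l\quad(i\le k,\ l\in S_i),\qquad Hx=zh .$$
By Lemma 3(a) and (c), $b$ determines $(z,x)$. Hence
$$\Phi b=\big(z,\ (2x-z\mathbf 1)/\sqrt N\big)$$
defines a linear map on $\mathcal U$. Extend it linearly to $\mathbb R^p$.

For $x\in\mathcal C$, let $A_x$ be the $k$-set of covariates $(i,x|_{S_i})$, and let $b^x$ be its indicator vector. Then $b^x\in\mathcal U$ and $\Phi b^x=(1,v_x)$, where $v_x=(2x-\mathbf 1)/\sqrt N$ is a unit vector.

*Step 2: rigidity of small models.* Let $\mathbb R^M$ be the space of vectors supported on $M$, and put $V_M=\Phi(\mathcal U\cap\mathbb R^M)$. We claim that if $|M|\le2k-j$, then one of the following holds.

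- (I) $V_M\subset\{z=0\}$.
- (II) $V_M$ is the line through a vector $(1,v)$ with $\|v\|\ge1$.

Suppose that (I) fails. Then some $b^*\in\mathcal U\cap\mathbb R^M$ has associated pair $(1,x^*)$. Therefore $M$ meets every group, and it meets at least $j$ groups in exactly one covariate.

If $(i,y)$ is such a covariate, every $b\in\mathcal U\cap\mathbb R^M$ has $b_{i,y}=z$. Hence $x_l=zy_l$ for $l\in S_i$. By Lemma 3(c), outside a set of at most $\varepsilon_0N$ coordinates, $x^*$ is binary and $x=zx^*$.

Since $H(x-zx^*)=0$, Lemma 3(a) gives $x=zx^*$ in all coordinates. Next apply Lemma 3(a) to the set of non-integer coordinates of $x^*$. As $Hx^*=h$ is integral, this set must be empty. Every coordinate of $2x^*-\mathbf 1$ is thus an odd integer, which proves (II).

*Step 3: the design.* Let $\Pi$ project onto $\mathcal U^\perp$. For $W>0$, choose $X$ such that
$$\|Xb\|^2=\|\Phi b\|^2+W^2\|\Pi b\|^2+W^{-2}\|b\|^2 .$$
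This design has rank $p$. For fixed $\beta\in\mathcal U$ and every $M$,
$$\delta(M)\longrightarrow\delta_\infty(M):=\operatorname{dist}(\Phi\beta,V_M)^2\qquad(W\to\infty).\tag{A.7}$$
Indeed, using coefficients in $\mathcal U\cap\mathbb R^M$ bounds the upper limit. Conversely, a minimizing $b\in\mathbb R^M$ has $\|\Pi b\|=O(1/W)$. It therefore lies within $O(1/W)$ of $\mathcal U\cap\mathbb R^M$, which is the kernel of $\Pi$ on $\mathbb R^M$. This bounds the lower limit.

*Step 4: the parameters.* Let $g$ be the projection of $(1,0)\in\mathbb R^{1+N}$ onto $\Phi(\mathcal U)$. The midpoint of two distinct vectors $(1,v_x)$ has the form $(1,v)$ with $\|v\|<1$. Hence $1/2<\|g\|^2\le1$. For $0<\Delta'<\Delta$ put
$$\gamma^2=N/120,\qquad a^2=\frac{\Delta'}{\|g\|^2-1/2}\ge2\Delta',\qquad a>0 .$$
Choose $\beta_0\in\mathcal U$ with $\Phi\beta_0=ag$, and set $\beta_x=\beta_0+\gamma b^x$ for $x\in\mathcal C$.

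For every $(z,v)\in\Phi(\mathcal U)$,
$$\langle\Phi\beta_x,(z,v)\rangle=(a+\gamma)z+\gamma\langle v_x,v\rangle .$$
Moreover $\|\Phi\beta_x\|^2=\Delta'+(a+2\gamma)^2/2$. Since $(1,v_x)\in V_{A_x}$, it follows that $\delta_\infty(A_x)\le\Delta'$ under $\beta_x$.

Now fix $M$ with $|M|\le k+s=2k-j$. In case (I), the projection of $\Phi\beta_x$ onto $V_M$ has norm at most $\gamma$.

In case (II), call $x$ *exceptional* if $|\langle v_x,v\rangle|>0.9\|v\|$. By Hoeffding's inequality and Lemma 3(b), the exceptional $x$ form a fraction of $\mathcal C$ of at most
$$2^{N/2}\cdot2e^{-0.405N}\le2e^{-N/20}=:\pi .$$
For the other $x$, the projection has norm at most
$$\frac{a+\gamma+0.9\gamma\|v\|}{\sqrt{1+\|v\|^2}}\le\frac{a+1.9\gamma}{\sqrt2},$$
because the left side is decreasing in $\|v\|\ge1$.

In both cases, outside a fraction $\pi$ of $\mathcal C$,
$$\delta_\infty(M)\ge\Delta'+\frac{(a+2\gamma)^2-(a+1.9\gamma)^2}2\ge\Delta'+\frac{a\gamma}{10}.$$
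Choose $\Delta'$ so close to $\Delta$ that the right side exceeds $\Delta+\gamma\sqrt\Delta/10$. This is possible because $a\ge\sqrt{2\Delta'}$.

There are finitely many pairs $(x,M)$. By (A.7), for large $W$ we have $\delta(A_x)\le\Delta$ under every $\beta_x$. We also have $\delta(M)>\Delta+\gamma\sqrt\Delta/10$ for all non-exceptional pairs. Finally,
$$\|X(\beta_x-\beta_0)\|^2=\gamma^2(2+k/W^2)\le N/40=:E,\qquad e^E\pi=2e^{-N/40}\le1/4 .$$
Lemma 2 gives
$$\rho(X)\ge\frac{\gamma\sqrt\Delta}{10}\ge c\sqrt{\Delta\,(k-s)\log(p/k)} .$$
This proves Theorem 3(ii). The change of measure in Lemma 2 applies equally to the support of any estimator, which gives the lower bound in Remark 3. □

## References

[1] Alon, N., Bruck, J., Naor, J., Naor, M., Roth, R.M., 1992. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. IEEE Trans. Inform. Theory 38, 509–516.

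[2] Audibert, J.-Y., 2007. Progressive mixture rules are deviation suboptimal. Advances in Neural Information Processing Systems 20.

[3] Bellec, P.C., Zhang, C.-H., 2021. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Ann. Statist. 49, 1864–1903.

[4] Berk, R., Brown, L., Buja, A., Zhang, K., Zhao, L., 2013. Valid post-selection inference. Ann. Statist. 41, 802–837.

[5] Carpentier, A., Verzelen, N., 2019. Adaptive estimation of the sparsity in the Gaussian vector model. Ann. Statist. 47, 93–126.

[6] Das, A., Kempe, D., 2011. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. Proc. 28th International Conference on Machine Learning.

[7] Dette, H., Munk, A., 1998. Validation of linear regression models. Ann. Statist. 26, 778–800.

[8] Foster, D., Karloff, H., Thaler, J., 2015. Variable selection is hard. Proc. 28th Conference on Learning Theory.

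[9] Gaïffas, S., Lecué, G., 2011. Hyper-sparse optimal aggregation. J. Mach. Learn. Res. 12, 1813–1833.

[10] Ingster, Yu.I., Suslina, I.A., 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York.

[11] Johnson, S.M., 1962. A new upper bound for error-correcting codes. IRE Trans. Inform. Theory 8, 203–207.

[12] Juditsky, A., Rigollet, P., Tsybakov, A.B., 2008. Learning by mirror averaging. Ann. Statist. 36, 2183–2206.

[13] Kania, L., Manole, T., Wasserman, L., Balakrishnan, S., 2025. Testing imprecise hypotheses. arXiv:2510.20717.

[14] Lecué, G., Mendelson, S., 2009. Aggregation via empirical risk minimization. Probab. Theory Related Fields 145, 591–613.

[15] Lee, J.D., Sun, D.L., Sun, Y., Taylor, J.E., 2016. Exact post-selection inference, with application to the lasso. Ann. Statist. 44, 907–927.

[16] Min, A., Holzmann, H., Czado, C., 2010. Model selection strategies for identifying most relevant covariates in homoscedastic linear models. Computational Statistics and Data Analysis 54, 3194–3211.

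[17] Oliveira, N.L., Lei, J., Tibshirani, R.J., 2021. Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

[18] Rasines, D.G., Young, G.A., 2023. Splitting strategies for post-selection inference. Biometrika 110, 597–614.

[19] Sipser, M., Spielman, D.A., 1996. Expander codes. IEEE Trans. Inform. Theory 42, 1710–1722.

[20] Zrnic, T., Fithian, W., 2024. Locally simultaneous inference. Ann. Statist. 52, 1227–1253.
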